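\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\renewcommand\paragraph[1]{\medskip\noindent{\bf #1:}}
\newcommand\step[1]{\medskip\noindent\textbf{#1}\ }
\newcommand\OPT{\mathrm{OPT}}
\newcommand\cost{\operatorname{cost}}
\newcommand\lev{\operatorname{lev}}
\newcommand\src{\operatorname{src}}
\newcommand\Drop{\mathrm{Drop}}
\newcommand\Merge{\mathrm{Merge}}
\newcommand\D{\mathcal{D}}

\title{Data Driven Resource Allocation for Unequal Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed learner benefits when similar examples are stored together, but
each machine can hold only so much data, and machines differ. Deciding where the
data goes is then a clustering problem in which we must also choose which
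capacity to install at which center. We give a deterministic polynomial time
constant-factor approximation for $k$-median and $k$-means with an arbitrary
list of capacities, in any metric space, that exceeds each capacity by a factor
of at most $1+\epsilon$, rounded up. Without any excess, no finite ratio is
possible unless P $=$ NP. The algorithm can also store every point on exactly
$p$ distinct machines, for any fixed $p$, and meet a common lower bound on the
cluster sizes up to a factor $1-\epsilon$. The proof rests on a structure
theorem: from the data alone one can compute a polynomial-size list of dispatch
plans that contains a constant-factor approximate plan for every number of
machines and every list of capacities.
\end{abstract}

\section{Introduction}

\paragraph{Motivation and Overview}
Dick, Li, Pillutla, White, Balcan and Smola~\cite{dick} proposed dispatching
training data to machines by clustering it, so that each machine only has to
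learn a local model. The clusters must fit on the machines, must not be too
small, and must hold several copies of every point. Their model has identical
machines. For $k$-median and $k$-means with replication $p\ge2$, they obtain a
constant-factor approximation that overloads machines by a factor of up to
$(p+2)/p$ and may put two copies of a point on one machine.

When the machines differ, allocating them becomes part of the problem. A large
machine can be spent on one dense region, or on many sparse regions that would
otherwise use up the small machines. Even when the data consists of a few
far-apart groups, matching machines to groups is a strongly NP-hard scheduling
problem. In general the groups are not given. They arise at many scales of
distance and size, and all of them compete for the same machines.

\paragraph{Our Contributions}
We show that this allocation problem has a constant-factor approximation with
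arbitrarily small overload.

$\bullet$ \textbf{Fault tolerant clustering for unequal machines:}
Theorem~\ref{thm:main} covers $k$-median, $k$-means and every other fixed power
of the distance. The number of machines and their capacities are part of the
input, no machine is added, and the copies of a point go to distinct machines.
To our knowledge, no polynomial time constant-factor guarantee was known for
either objective with unequal, freely placed capacities, under any constant
overload.

$\bullet$ \textbf{Structure of capacitated clusterings:}
We build one hierarchy from the data. Section~\ref{sec:structure} shows that the
machines of any clustering can be repositioned so that their loads match the
sizes of the sets in this hierarchy. The sets where they fail to match can be
charged to the cost of the clustering.

$\bullet$ \textbf{Efficient search by exchange:}
Section~\ref{sec:exchange} shows that we need not find the exceptional sets. It
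is enough to guess $O(\log n)$ bits about what they cost and to make greedy
purchases. This gives a polynomial-size list of plans that does not depend on
the machines (Theorem~\ref{thm:list}).

$\bullet$ \textbf{Lower bounds on cluster sizes:}
Section~\ref{sec:lower} adds the common lower bound of~\cite{dick}.

\paragraph{Related Work}
The closest problem is heterogeneous capacitated $k$-center, introduced by
Chakrabarty, Krishnaswamy and Kumar~\cite{ckk}, in which given capacities are
placed so as to minimize the largest distance. They give a quasi-polynomial
$O(\log n/\epsilon)$-approximation with overload $1+\epsilon$ and a polynomial
$O(1)$-approximation with overload $O(\log n)$, with better bounds when centers
may coincide. They also point out the connection to machine covering. For
$k$-center one can guess a single radius. For sums of distances all radii
matter at once.

In capacitated $k$-median the capacities are equal, or are attached to locations
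in advance. There, constant ratios with overload $1+\epsilon$ are due to Byrka,
Rybicki and Uniyal~\cite{bru} and Demirci and Li~\cite{dl}, and Dai and
Li~\cite{dai} recently gave simpler algorithms. Gupta, Grover and
Dabas~\cite{ggd} treat simultaneous lower and upper bounds. In these models the
algorithm does not decide which capacity goes where. Lists of candidate
solutions for constrained clustering appear in~\cite{dx,bjk}. Those lists give
ratio $1+\epsilon$ in Euclidean space, but their size is exponential in $k$.

We borrow several standard tools. These are the greedy selection of disjoint
balls~\cite{cgts,mp}, the enumeration of logarithmically many budgets in
polynomial time~\cite{ck}, dynamic programming for related
machines~\cite{hs,ae}, and the integrality of flows and of two laminar
families of constraints~\cite{schrijver}. The final min cost flow step and the
word ``empire'' follow~\cite{dick}.

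\section{Fault Tolerant Clustering for Unequal Machines}\label{sec:alg}

This section states the main result and gives the algorithm.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1]$ and integers $p,q\ge1$. There are a constant $K$ and a
deterministic polynomial time algorithm that, on every feasible instance,
returns a clustering of cost at most $K\cdot\OPT$ in which each point lies in
exactly $p$ distinct clusters and each nonempty cluster satisfies
\[
\lfloor(1-\epsilon)\ell\rfloor\le |C_i|\le\lceil(1+\epsilon)L_i\rceil .
\]
\end{theorem}

An instance has a set $V$ of $n$ points in a metric space with rational
distances $d$, integer capacities $L_1,\dots,L_k\le n$, and an integer lower
bound $1\le\ell\le\min_iL_i$. Points may coincide, and a maximal set of
coincident points is a \emph{site}. A \emph{clustering} consists of sets
$C_1,\dots,C_k\subseteq V$, with every point in exactly $p$ of them, and centers
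$c_1,\dots,c_k$. Its cost is
\[
\sum_{i=1}^k\sum_{j\in C_i}d(j,c_i)^q ,
\]
so $q=1$ is $k$-median and $q=2$ is $k$-means. It is \emph{feasible} if each
$C_i$ is empty or has size in $[\ell,L_i]$. The optimum $\OPT$ may use any
centers in the ambient space. Our centers lie in $V$ and may coincide. Moving
each center to the nearest member of its cluster multiplies the cost by at most
$2^q$. For $p=1$ this makes the centers distinct elements of $V$.

Some overload is necessary. Given a 3-Partition instance with numbers
$a_1,\dots,a_{3m}$ of sum $mB$, take $m$ sites of $B$ points each, $L_i=a_i$ and
$p=\ell=1$. Then $\OPT=0$ exactly when the instance is solvable. Since
3-Partition is strongly NP-hard~\cite{gj}, no polynomial time algorithm with
exact capacities has a finite ratio unless P $=$ NP.

Until Section~\ref{sec:lower} we take $\ell=1$. Assume $\epsilon$ is rational,
and put
\[
\theta=\min\{\epsilon/(60p),\,2^{-q}\},\qquad \delta=\theta^2/8 .
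\]
Constants in $O(\cdot)$ may depend on $\epsilon$, $p$ and $q$. We scale the
smallest nonzero distance in $V$ to $1$.

\begin{definition}
A \emph{plan} consists of disjoint nonempty sets $A\subseteq V$ called
\emph{bins}, a hub $h_A\in V$ for each bin, and numbers $z_{jA}\ge0$ with
\[
\sum_Az_{jA}=1\quad\text{for all }j,\qquad
|A|\le\sum_jz_{jA}\le\frac{|A|}{1-\theta}\quad\text{for all }A .
\]
Its cost is $\sum_{j,A}z_{jA}\,d(j,h_A)^q$. A \emph{cover with loss $\gamma$}
gives the bins disjoint sets $N_A$ of machines such that
$\sum_{i\in N_A}\min\{L_i,|A|\}\ge(1-\gamma)p|A|$ for every $A$.
\end{definition}

\begin{theorem}\label{thm:list}
Steps 1--3 of Algorithm 1 compute a list of plans in polynomial time, without
reading $k$ or the capacities. For every feasible instance on $V$ with $\ell=1$,
some plan on the list has cost $O(\OPT)$ and a cover with loss $23\theta$.
\end{theorem}

\begin{framed}
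\noindent\textbf{Algorithm 1: Clustering for unequal machines}
\begin{enumerate}[noitemsep,leftmargin=*]
\item Build a hierarchy of subsets of $V$, called empires.
\item For each of polynomially many budget vectors, greedily buy operations that
turn an empire into one bin or drop it.
\item For each set of purchases, spread the dropped points thinly over nearby
points to obtain a plan.
\item Use dynamic programming to look for a cover of each plan. Keep the
cheapest plan for which one is found.
\item Place the machines at the hubs and assign the points by a min cost flow.
\end{enumerate}
\end{framed}

\step{Step 1: Empires}
We would like a partition into parts of small diameter in which a tight cluster
is split only among parts much larger than itself. This is impossible for
equally spaced sites of sizes $1,2,4,\dots$ on a line. We therefore let a part
have long tails, provided that they hold few points.

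A \emph{configuration at scale $\Delta$} is a partition of $V$ into
\emph{blocks}, together with a rooted forest on the blocks. Let $w(B)$ count the
points in $B$ and its descendants. We require:
\begin{enumerate}[label=(E\arabic*),noitemsep]
\item The union of a block and its parent, if any, has diameter at most $\Delta$.
\item Every block satisfies $w(B)-|B|\le\delta|B|$.
\end{enumerate}
The union of the blocks of one tree is an \emph{empire}. Its root block is its
\emph{capital} and its other blocks are \emph{provinces}. By (E2), at most
$\delta^sw(B)$ points lie $s$ or more generations below $B$. Put
\[
D=\lceil\log_{3/2}(3/\delta)\rceil,\qquad \Lambda=252D,\qquad
h=1+\lceil\log_2(1/\delta)\rceil,\qquad R=\Lambda^h .
\]
The next lemma, proved in the appendix, describes one \emph{round}.

\begin{lemma}\label{lem:round}
From a configuration at scale $\Delta$ we can compute one at scale
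$\Lambda\Delta$ in polynomial time, such that new blocks are unions of old blocks
and new empires are unions of old empires. If $x$ lies in an old capital, the
size of its new empire is at least
\begin{enumerate}[label=(\roman*),noitemsep]
\item the total size of the old empires whose capitals come within $2\Delta$ of
$x$, and
\item the size of any old block that comes within $2\Delta$ of $x$.
\end{enumerate}
\end{lemma}

Start at scale $1$ with every site as its own empire. \emph{Level} $t$ is the
configuration after $th$ rounds, which has scale $R^t$. Stop at the first level
$H\ge1$ with $R^{H-1}\ge2\operatorname{diam}(V)$. By (i), it has a single
empire. The empires of all levels form a tree under inclusion, and we call them
\emph{nodes}. Equal sets at different levels are different nodes. Write
$\lev(X)$ for the level of $X$, and put
\[
\omega_0=0,\qquad\omega_t=R^{tq}\quad(t\ge1).
\]
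Note that $\sum_{s\le t}\omega_s\le2\omega_t$. A point is \emph{regular at level
$t\ge1$} if it lies in a capital in each of the $h+1$ configurations from level
$t-1$ to level $t$. Every point is regular at level $0$.

\begin{lemma}\label{lem:hier}
Let $t\ge1$, and let $X$ be a node of level $t$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For any $c$ in the capital of $X$, we have
$\sum_{j\in X}d(j,c)^q\le2|X|\omega_t$.
\item At most $\theta|X|/2$ points of $X$ are irregular at level $t$.
\item Let $S$ have diameter at most $R^{t-1}$ and consist of points regular at
level $t$. Every level-$t$ node meeting $S$ has size at least $|S|$. If there
are several such nodes, each has size at least $|S|/\delta$.
\item Let $x$ be regular at level $t$, let $d(x,y)\le R^{t-1}$, and let $B$ be
the block of $y$ at a lower level. Either $x$ and $y$ lie in the same level-$t$
node, or both of their level-$t$ nodes have size at least $|B|/\delta$.
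\end{enumerate}
\end{lemma}

\begin{proof}
A point $s\ge1$ generations below the capital is within $sR^t$ of $c$. So the
sum in (a) is at most $|X|\omega_t(1+\sum_{s\ge1}\delta^ss^q)$, and the series is
at most $1$ because $\delta2^q\le1/2$. For (b), in each of the $h+1$
configurations at most $\delta|X|$ points of $X$ lie in provinces, and
$(h+1)\delta\le\theta/2$.

For (c), Lemma~\ref{lem:round}(i) shows that after the first round every empire
meeting $S$ has size at least $|S|$. While at least two empires meet $S$, each
further round doubles the smallest of their sizes. Finally, $2^{h-1}\ge1/\delta$.

For (d), suppose first that $y$ lies in a province at the start of one of the
$h$ rounds, at scale $\Delta$. The parent of that province has at least
$|B|/\delta$ points and comes within $2\Delta$ of $x$. It belongs to the empire
of $y$, and Lemma~\ref{lem:round}(ii) bounds the next empire of $x$. Otherwise
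both points lie in capitals at the start of every round. Both empires then have
size at least $|B|$ after one round, and the doubling argument applies.
\end{proof}

\step{Step 2: Purchases}
The \emph{class} of a node $X$ is $\lfloor\log_{1+\theta}|X|\rfloor$. A child
$Y$ of $X$ is \emph{minor} if $|Y|<\theta|X|$, and \emph{major} otherwise. An
internal node is \emph{pivotal} if none of its children is in its own class. If
an internal node is not pivotal, the child in its class is its only major child.
There are two kinds of operations, each with a price and a type.
\begin{itemize}[noitemsep]
\item $\Drop(Y)$, for minor $Y$, has price $|Y|\omega_{\lev(Y)+1}$. Its type
records that it is a drop, and the class of $Y$.
\item $\Merge(X)$, for pivotal $X$, has price $|X|\omega_{\lev(X)}$. Its type
records the class of $X$ and the multiset of classes of its major children.
\end{itemize}
A node has at most $1/\theta$ major children, and their classes are within
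$O(1)$ of its own. Hence the number of possible types is $T=O(1+\log n)$.

Given a budget for each type, process the classes from largest to smallest.
Within a class, process the drop type first and then the merge types. An
operation is \emph{available} if nothing has been bought on its node or on an
ancestor. For the current type, buy available operations in nondecreasing order
of price until none remains or the next would exceed the budget.

Two operations of one type are never on nested nodes, because a minor node has
no proper ancestor in its class and a pivotal node has no proper descendant in
its class. For the same reasons, a purchase is never made on a proper ancestor
of an earlier purchase. So \emph{the bought nodes are pairwise disjoint}.

We try all budget vectors $(\beta n_\tau)_\tau$ of the following form. The
$n_\tau$ are nonnegative integers with sum at most $2T$, and $\beta$ is a power
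of two between $1/T$ and $2(2+1/\theta)$ times the total price of all
operations. We also try the zero vector. There are at most
$\binom{3T}{T}\le8^T=n^{O(1)}$ choices of $(n_\tau)$, and polynomially many
choices of $\beta$.

\step{Step 3: Pouring}
Give every point room for $\theta$ units of mass. Visit the levels from the top
down, skipping descendants of nodes already declared \emph{flooded}. At a node
$X$ of level $t$, each point $j$ in a dropped child of $X$ pours one unit of mass
into the remaining room of its level-$t$ block. When that block is full, $j$
continues in the parent block, and so on. If the capital is full before some
point has finished, declare $X$ flooded and stop pouring at $X$.

The maximal nodes among the leaves, the bought nodes and the flooded nodes
partition $V$. Call them \emph{cells}. The cells that were not dropped are the
bins, and the hub of a bin is any point of its capital. Every point $j$ of a
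dropped cell has poured its whole unit. Let $P_{jy}$ be the amount it poured on
$y$. Start a random walk at $j$ with transition probabilities $P$, and stop at
the first point in a bin. Let $z_{jA}$ be the probability of stopping in $A$.
For $j\in A$, put $z_{jA}=1$.

\begin{lemma}\label{lem:plan}
If the purchases have total price $\Pi$, Step 3 gives a plan of cost $O(\Pi)$.
\end{lemma}

\begin{proof}
The column sums of $P$ are at most $\theta$. So if one walk starts at every
point, the expected number that arrive at a given point on their $s$th step is at
most $\theta^s$. Hence the walks stop almost surely, and each point of a bin
collects between $1$ and $1/(1-\theta)$ of them. We have a plan, and $z$ can be
computed by solving a linear system.

Let $F_t$ count the points that are full when level $t$ has been processed. At
least $\theta F_t$ units were poured at levels $t$ and above, and a unit poured
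at level $s$ accounts for $\omega_s$ of the price. Therefore
$\sum_t\omega_tF_t\le2\Pi/\theta$. A flooded node has a full capital, which
holds at least half of its points. By Lemma~\ref{lem:hier}(a), the points in
bins cost at most $2(\Pi+4\Pi/\theta)$ in total.

Next we bound $W=\sum_{j,y}P_{jy}\,d(j,y)^q$. Mass that stays in its own block
contributes at most $\Pi$. Mass that passes $s\ge1$ full blocks at level $t$
travels at most $sR^t$. Charge it to the last of those blocks, $B$. It started
$s-1$ generations below $B$, so the charge to $B$ is at most
\[
\omega_t\sum_{s\ge1}s^q\delta^{s-1}w(B)\le4|B|\omega_t .
\]
Thus $W\le\Pi+4\sum_t\omega_tF_t=O(\Pi)$.

Let $f(j)=\sum_Az_{jA}\,d(j,h_A)^q$. For $j$ in a dropped cell,
$f(j)\le2^{q-1}\sum_yP_{jy}\bigl(d(j,y)^q+f(y)\bigr)$. Summing gives
$\sum_jf(j)\le O(\Pi)+2^{q-1}\theta\sum_yf(y)$, and $2^{q-1}\theta\le1/2$.
\end{proof}

\step{Step 4: Covering}
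The geometry has now been removed, and a scheduling problem remains. We apply
the following lemma, proved in the appendix, with $\gamma=26\theta$.

\begin{lemma}\label{lem:dp}
There is a polynomial time algorithm that either finds a cover of a given plan
with loss $\gamma+2\theta$, or correctly reports that there is none with loss
$\gamma$.
\end{lemma}

\step{Step 5: Min cost flow}
Take a cover with loss $28\theta$, and put $\kappa=28p\theta$. For $i\in N_A$
set $c_i=h_A$ and
\[
\bar x_i=\min\Bigl\{1,\frac{L_i}{(1-\kappa)|A|}\Bigr\}.
\]
We claim $\sum_{i\in N_A}\bar x_i\ge p$. Let $s$ of these numbers equal $1$, and
suppose $s<p$. The other machines have
$\sum_iL_i/|A|\ge p-\kappa-s\ge(1-\kappa)(p-s)$, which proves the claim.

Choose $x_i\in[0,\bar x_i]$ with $\sum_{i\in N_A}x_i=p$, and assign point $j$ to
machine $i\in N_A$ to the extent $z_{jA}x_i\le1$. Every point is assigned a total
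of $p$, and the cost is $p$ times that of the plan. The load of machine $i$ is at
most
\[
\frac{L_i}{(1-\kappa)(1-\theta)}\le\frac{L_i}{1-29p\theta}\le(1+\epsilon)L_i .
\]
Consider the flow problem with supply $p$ at each point, unit capacity between
each point and each machine, and each machine's load confined between the floor
and ceiling of its present value. It has an integral optimum, which we output.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\ell=1$]
By Theorem~\ref{thm:list} and Lemma~\ref{lem:dp}, Step 4 finds a plan of cost
$O(\OPT)$ and a cover with loss $28\theta$. Step 5 turns these into the required
clustering.
\end{proof}

\section{Structure of Capacitated Clusterings}\label{sec:structure}

This section and the next prove Theorem~\ref{thm:list}. Their constructions are
used only in the analysis. Fix an optimal clustering and move each center into
its cluster, so that the cost is at most $2^q\OPT$.

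A \emph{placement} gives each machine a load $0\le u_i\le|C_i|$, and puts each
machine of positive load at a point of $V$. Let $M(X)$ be the set of machines
placed in $X$. The node $X$ is \emph{good} if
\begin{equation}\label{eq:good}
(1-5\theta)p|X|\le\sum_{i\in M(X)}\min\{u_i,|X|\}\le\sum_{i\in M(X)}u_i
\le(1+5\theta)p|X| ,
\end{equation}
and \emph{bad} otherwise.

\begin{theorem}\label{thm:place}
There is a placement in which the root is good and
\[
\sum_{X\text{ bad}}|X|\,\omega_{\lev(X)+1}=O(\OPT).
\]
\end{theorem}

We will put each machine at a random member of its cluster. However,
Lemma~\ref{lem:hier} controls only regular points, so we first discard some
irregular ones. Discarding a $\theta/2$ fraction at every level would lose too
much. We avoid this by letting the points discarded at high levels pay for
keeping those at lower levels.

\paragraph{Trimming}
A \emph{copy} is a pair $(i,j)$ with $j\in C_i$, and it lies in $X$ if $j\in X$.
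Let $\alpha(i,j)=0$ if $d(j,c_i)=0$. Otherwise let $\alpha(i,j)$ be the least $t$
with $2d(j,c_i)\le R^{t-1}$. For a function $\lambda$ from copies to levels,
write $\|\lambda\|=\sum_{(i,j)}\omega_{\lambda(i,j)}$. Then
$\|\alpha\|\le(4R^2)^q\OPT$.

Given $\lambda\ge\alpha$ with values at most $H$, define
\begin{align*}
S_i(t)&=\{j\in C_i:\alpha(i,j)\le t\text{ and $j$ is regular at level }t\},\\
n_i(t)&=|\{j\in C_i:\lambda(i,j)>t\}|,\\
b_i&=\min\{t:|S_i(t)|\ge n_i(t)\}.
\end{align*}
Let $\sigma(i,j)$ be the first level $t\ge\lambda(i,j)$ such that $t\ge b_i$ or
$j$ is irregular at level $t$. The copy is \emph{kept} if $j$ is regular at level
$\sigma(i,j)$, and \emph{discarded} otherwise. Both $b_i$ and $\sigma$ are at most
$H$, and both are nondecreasing in $\lambda$.

\begin{lemma}\label{lem:trim}
We can choose $\lambda$ so that $\|\sigma\|\le4\|\alpha\|$ and every node $X$
contains at most $2\theta p|X|$ discarded copies with $\sigma\le\lev(X)$.
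\end{lemma}

\begin{proof}
Consider any $\lambda\ge\alpha$. If $\lambda(i,j)\le t<\sigma(i,j)$, then
$j\in S_i(t)$ and $t<b_i$, so $|S_i(t)|<n_i(t)$. Hence at most $2n_i(t)$ copies
of machine $i$ have $\sigma>t$, and $\|\sigma\|\le2\|\lambda\|$.

Let $a(X)$ count the copies in $X$ that have $\sigma\ge\lev(X)$ and are irregular
at level $\lev(X)$. Call $a(X)/(p|X|)$ the \emph{density} of $X$. It is at most
$\theta/2$ by Lemma~\ref{lem:hier}(b). Also,
\[
\sum_Xa(X)\,\omega_{\lev(X)}\le2\|\sigma\|\le4\|\lambda\| .
\]
For a point $j$, let $m(j)$ be the largest $t$ such that the nodes containing $j$
at levels $t$ and above have total density at least $\theta$. If there is no such
$t$, put $m(j)=0$. When $m(j)>0$, those strictly above level $m(j)$ have total
density at least $\theta/2$. Since $R\ge16/\theta$,
\begin{equation}\label{eq:contract}
p\sum_j\omega_{m(j)}\le\frac{2}{\theta R}\sum_Xa(X)\,\omega_{\lev(X)}
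\le\frac{\|\lambda\|}{2}.
\end{equation}

The map $\lambda\mapsto\max\{\alpha,m\}$ is monotone. Iterating it from $\alpha$
reaches a fixed point, and we take this as $\lambda$. By \eqref{eq:contract},
$\|\lambda\|\le\|\alpha\|+\|\lambda\|/2$. So $\|\sigma\|\le4\|\alpha\|$.

Call a node \emph{exposed} if its proper ancestors have total density below
$\theta$. A discarded copy $(i,j)$ is counted in $a(Z)$ for the node $Z\ni j$ of
level $\sigma(i,j)$. This node is exposed because $\sigma(i,j)\ge m(j)$. The
exposed nodes containing any one point have total density at most $3\theta/2$.
Summing over the points of $X$, the exposed nodes $Z$ in the subtree of $X$ have
$\sum_Za(Z)\le2\theta p|X|$.
\end{proof}

Fix this $\lambda$. Let $I_i\subseteq C_i$ consist of the points whose copies are
kept, and set $u_i=|I_i|$.

\begin{lemma}\label{lem:cohere}
For every machine $i$ and level $t$, the points $j\in I_i$ with
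$\sigma(i,j)\le t$ either all lie in one node of level $t$, or all lie in
level-$t$ nodes of size at least $u_i/(4\delta)$.
\end{lemma}

\begin{proof}
Kept copies have $\sigma\ge b_i$, so assume $t\ge b_i$ and $u_i>0$. Let
$S=S_i(b_i)$. A kept copy with $\sigma=b_i$ has its point in $S$, and one with
$\sigma>b_i$ has $\lambda>b_i$. Hence $u_i\le|S|+n_i(b_i)\le2|S|$.

Fix $y\in S$. Its block at level $b_i$ has at least $|S|/2$ points. Indeed, if
$b_i=0$, then $S$ lies in one site. If $b_i\ge1$, this block is the capital of an
empire of size at least $|S|$, by Lemma~\ref{lem:hier}(c).

Now take $j\in I_i$ with $s=\sigma(i,j)\le t$. At level $s$, either $j$ and $y$
share a node, or both of their nodes have size at least
$|S|/(2\delta)\ge u_i/(4\delta)$. This is immediate if $s=0$. It follows from
Lemma~\ref{lem:hier}(c) if $s=b_i\ge1$, and from Lemma~\ref{lem:hier}(d) if
$s>b_i$. The same alternative then holds at level $t$. If the level-$t$ node of
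$y$ is smaller than $u_i/(4\delta)$, it contains every such $j$. Otherwise every
such $j$ is in a node of at least that size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:place}]
Group the machines of positive load by $c=\lfloor\log_{1+\theta}u_i\rfloor$.
Within group $c$, spread each machine uniformly over $I_i$, and let $y_c(X)$ be
the resulting fractional number of machines in $X$. Consider the constraints that
each machine is placed once, within $I_i$, and that each node $X$ receives
between $\lfloor y_c(X)\rfloor$ and $\lceil y_c(X)\rceil$ machines of the group.
These come from two laminar families, so they define an integral
polytope~\cite{schrijver}. Hence there is a random placement that always
satisfies them and puts each machine at a uniformly distributed point of $I_i$.

Call group $c$ \emph{small for $X$} if $(1+\theta)^c\le4\delta|X|$, and
\emph{large for $X$} otherwise. The total load of group $c$ placed in $X$ differs
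from the number of its kept copies in $X$ by at most
$\theta(1+\theta)^cy_c(X)+(1+\theta)^{c+1}$. Over all small groups this sums to
at most
\[
\theta p|X|+4\delta|X|(1+\theta)^2/\theta\le2\theta p|X| .
\]
For a machine $i$ that is large for $X$, put
$e_i(X)=\bigl|u_i\mathbf 1[i\in M(X)]-|I_i\cap X|\bigr|$. Let $e(X)$ be the sum
of these terms, plus the number of discarded copies in $X$ with
$\sigma>\lev(X)$.

The node $X$ contains $p|X|$ copies. By Lemma~\ref{lem:trim},
$\sum_{i\in M(X)}u_i$ is within $4\theta p|X|+e(X)$ of $p|X|$. The same holds with
$\min\{u_i,|X|\}$ in place of $u_i$, because small machines have $u_i\le|X|$ and
all machines have $|I_i\cap X|\le\min\{u_i,|X|\}\le u_i$. So a bad node has
$e(X)>\theta p|X|$. The root has $e=0$ and is good.

Fix a level $t$ and a machine $i$, and let $Q_i$ count its kept copies with
$\sigma>t$. We have
$\mathbb E\,e_i(X)=2|I_i\cap X|\,|I_i\setminus X|/u_i$. We sum this over the
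level-$t$ nodes for which $i$ is large. In the first case of
Lemma~\ref{lem:cohere}, the distinguished node contributes at most $2Q_i$, and
so do all the others together. In the second case these nodes contain only kept
copies of $i$ with $\sigma>t$, and they contribute at most $2Q_i$. Therefore
\[
\mathbb E\sum_{\lev(X)=t}e(X)\le4\,|\{(i,j):\sigma(i,j)>t\}| .
\]
Multiplying by $\omega_{t+1}$ and summing over $t$ gives
\[
\mathbb E\sum_{X\text{ bad}}|X|\,\omega_{\lev(X)+1}
\le\frac{8\|\sigma\|}{\theta p}=O(\OPT).\qedhere
\]
\end{proof}

\section{Efficient Search by Exchange}\label{sec:exchange}

Fix the placement from Theorem~\ref{thm:place}. Let $\D$ consist of the bad
nodes, the parents of bad major nodes, and all descendants of these. We use two
properties of $\D$.
\begin{enumerate}[label=(D\arabic*),noitemsep]
\item A node outside $\D$ is good, and so are its major children.
\item A maximal node of $\D$ is minor or good.
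\end{enumerate}
The operations on a node $X$ and its descendants have total price at most
$4|X|\omega_{\lev(X)+1}$. Passing from a major node to its parent multiplies this
bound by at most $R^q/\theta$. So the operations on nodes of $\D$ have total
price $\Pi^*=O(\OPT)$. Let $\Pi^*_\tau$ be the part due to type $\tau$.

Some budget vector of Step 2 gives each type $\tau$ at least
$(2+1/\theta)\Pi^*_\tau$ and has total $O(\OPT)$. If $\Pi^*=0$, use the zero
vector. Otherwise round $(2+1/\theta)\Pi^*/T$ up to a power of two $\beta$, and
round each $(2+1/\theta)\Pi^*_\tau$ up to a multiple of $\beta$. By
Lemma~\ref{lem:plan}, the resulting plan has cost $O(\OPT)$. It remains to cover
this plan.

Call an operation \emph{missed} if its node is in $\D$ and it was available when
its type was processed, but was not bought. Call it \emph{spare} if it was bought
and its node is outside $\D$.

\begin{lemma}\label{lem:partner}
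The missed operations can be matched to distinct spare operations of the same
types, so that in every bin $A$ the nodes of the matched spare drops have total
size at most $6\theta|A|$.
\end{lemma}

\begin{proof}
Suppose type $\tau$ has $m\ge1$ missed operations, and let $\pi>0$ be the price
of the first available operation that was not bought. Then $m\pi\le\Pi^*_\tau$.
More than $(2+1/\theta)\Pi^*_\tau-\pi$ was spent, and at most $\Pi^*_\tau$ of it
on nodes of $\D$. So at least $m\pi/\theta$ was spent on spare operations. Each
has price at most $\pi$, so there are at least $m/\theta$ of them. For merges,
choose any matching.

For drops, let each missed operation spread one unit of flow evenly over the
spare operations of its type. Each of those receives at most $\theta$. Group the
spare drops by the cell containing their node $Y$ and by
$r=\lfloor\log_2|Y|\rfloor$. By integrality of flows, there is a matching that
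uses at most $\lceil\theta g\rceil$ members of each group of size $g$.

A dropped node inside a bin $A$ is a minor proper descendant of $A$, so its size
is below $\theta|A|$. These nodes are disjoint. If $g_r$ denotes the size of
group $(A,r)$, the matched ones have total size at most
\[
\sum_{r:\,2^r<\theta|A|}(\theta g_r+1)2^{r+1}\le2\theta|A|+4\theta|A| .\qedhere
\]
\end{proof}

We call the node of a matched spare operation the \emph{partner} of the missed
operation. A missed drop will take the machines of its partner. A missed merge
will trade machines with its partner. Since the partners are disjoint, the errors
made in these trades do not accumulate.

\begin{lemma}\label{lem:cover}
The plan has a cover with loss $23\theta$.
\end{lemma}

\begin{proof}
Call a node \emph{open} if it is a proper ancestor of a cell. Working from the
top down, we give each $X\in\D$ that is open or a bin a good node $\src(X)$ in the
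class of $X$.
\begin{enumerate}
\item Suppose $X$ is minor. No proper ancestor of $X$ was bought, $X$ was not
dropped, and drops precede merges within a class. So $\Drop(X)$ was missed. Let
$\src(X)$ be its partner.
\item If $X$ is not minor and is maximal in $\D$, let $\src(X)=X$.
\item If $X$ is the major child of a node $Z\in\D$ that is not pivotal, let
$\src(X)=\src(Z)$.
\item Suppose $X$ is a major child of a pivotal node $Z\in\D$. Then $Z$ is open,
so $\Merge(Z)$ was missed and has a partner $Z'$. Fix a class-preserving
bijection between the major children of $Z$ and those of $Z'$. Let $\src(X)$ be
the child of $Z'$ corresponding to $X$.
\end{enumerate}
These nodes are good by (D1) and (D2).

A bin $A\in\D$ receives $M(\src(A))$. A bin $A\notin\D$ starts with $M(A)$ and
gives up the machines placed in all partners inside it. In return, it receives
$M(\src(Z))$ for each open pivotal $Z\in\D$ whose partner $Z'$ lies inside it.
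Here we ignore partners that were not used by rule 1 and do not belong to such a
$Z$.

No machine is used twice. A node chosen by rule 1, 2 or 4 is passed down a single
path by rule 3. That path ends at a bin or at an open pivotal node, so its
machines are handed out once. The nodes chosen by rule 2 are disjoint, and they
are unions of cells in $\D$. Partners are disjoint, and they lie in cells outside
$\D$, because $\D$ is closed under taking descendants. So the chosen nodes and
the retained parts of the bins outside $\D$ are pairwise disjoint.

If $Y$ is good and $X$ is in the class of $Y$, then \eqref{eq:good} gives
\[
\sum_{i\in M(Y)}\min\{u_i,|X|\}\ge(1-5\theta)p\min\{|X|,|Y|\}\ge(1-6\theta)p|X| .
\]
This settles the bins in $\D$. For a bin $A\notin\D$, we track
$\sum_i\min\{u_i,|A|\}$. It starts at $(1-5\theta)p|A|$ or more. Partners of drops
take away at most $(1+5\theta)\,6\theta p|A|\le7\theta p|A|$. A partner $Z'$ of a
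merge takes away at most $(1+5\theta)p|Z'|$ and returns at least
$(1-6\theta)p|Z'|$. These partners are disjoint, so their net loss is at most
$11\theta p|A|$. At least $(1-23\theta)p|A|$ remains, and $u_i\le L_i$.
\end{proof}

This completes the proof of Theorem~\ref{thm:list}.

\section{Lower Bounds on Cluster Sizes}\label{sec:lower}

We now prove Theorem~\ref{thm:main} for general $\ell$. We first make every site
large. After that, the lower bound only limits how many machines a small bin may
use.

\paragraph{Consolidation}
Let $\rho_j$ be the smallest radius of a ball around $j$ with at least $\ell/2$
points. Scan the points by nondecreasing $\rho_j$, and select $j$ unless a
selected point lies within $2\rho_j$. Move every point to the nearest selected
point. Then $j$ moves at most $2\rho_j$. A selected point $j$ receives its whole
ball of radius $\rho_j$, so every site now has at least $\ell/2$ points.

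For $j$ in an optimal cluster $C_i$, Markov's inequality gives
$\rho_j\le d(j,c_i)+(2\cost(C_i)/|C_i|)^{1/q}$, where $\cost(C_i)$ is the cost of
that cluster. Hence $p\sum_j\rho_j^q=O(\OPT)$. Moving the points in either
direction changes the cost of a clustering by at most a constant factor plus
$O(\OPT)$. So it suffices to solve the consolidated instance.

\paragraph{Placement}
Call a node \emph{light} if its class $c$ satisfies $(1+\theta)^c\le\ell/\theta$.
Its size is then at most $2\ell/\theta<\ell/(2\delta)$. An empire with a province
has at least $\ell/(2\delta)$ points. So the points of a light node $X$ of level
$t$ are regular at all levels up to $t$. If $t\ge1$, Lemma~\ref{lem:hier}(d),
applied with $B$ a site, shows that $X$ contains every point within $R^{t-1}$ of
it.

Call machine $i$ \emph{short} if $0<u_i<(1-\theta)\ell$. For a light node $X$ to
be good, we now also require the short machines in $M(X)$ to have total load at
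most $\theta p|X|$.

\begin{lemma}
Theorem~\ref{thm:place} holds with this stronger definition.
\end{lemma}

\begin{proof}
For light $X$, add the load of the short machines in $M(X)$ to $e(X)$. Fix a
level $t$ and a short machine $i$, and let $Q$ count all its copies with
$\sigma>t$. We show that its expected addition at level $t$ is at most
$Q/\theta$.

If no point of $I_i$ with $\sigma\le t$ lies in a light level-$t$ node, the
expected addition is at most $u_i\cdot Q/u_i$. Otherwise some light level-$t$
node contains all copies of $i$ with $\alpha\le t$, and these are regular up to
level $t$. So every discarded copy of $i$ has $\sigma>t$. Hence
$Q\ge|C_i|-u_i>\theta\ell>\theta u_i$.

At level $H$ we have $Q=0$, so the root remains good. The rest of the proof is
unchanged, apart from the constant.
\end{proof}

\paragraph{Covering}
Consider a light bin $A$ in the proof of Lemma~\ref{lem:cover}. Every node that
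supplies it with machines is good and light. A good node in the class of $X$ has
total load at most $(1+7\theta)p|X|$. So each trade with a partner $Z'$ adds at
most $12\theta p|Z'|$, and $A$ receives total load at most $(1+17\theta)p|A|$. Its
short machines have total load at most $3\theta p|A|$. Removing them leaves a
cover with loss $26\theta$ in which every light bin satisfies
\begin{equation}\label{eq:count}
|N_A|\le\frac{(1+17\theta)p|A|}{(1-\theta)\ell}\le\frac{(1+19\theta)p|A|}{\ell}.
\end{equation}
The algorithm of Lemma~\ref{lem:dp} can enforce the last bound in
\eqref{eq:count}, as noted in its proof.

\paragraph{Assignment}
In Step 5, shrink each $N_A$ to a minimal subset with $\sum_i\bar x_i\ge p$, and
put $g=(1-\kappa)\ell/|A|$. We claim $|N_A|\,g\le p$. For a light bin this
follows from \eqref{eq:count}. Any other bin has $\ell/|A|<\theta$, so
$\bar x_i\ge\ell/|A|$. Minimality then gives $|N_A|\,\ell/|A|<p+\theta$, and
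$(1-\kappa)(p+\theta)\le p$.

Since $|N_A|\ge p$, the claim implies $g\le1$, and hence $g\le\bar x_i$. We can
therefore choose every $x_i$ in $[g,\bar x_i]$. Each machine in use then has
fractional load at least $g|A|\ge(1-\epsilon)\ell$, and the flow rounds this down
at worst. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}

Similar points can be dispatched to an arbitrary collection of machines at a
constant factor of the optimal $k$-median or $k$-means cost, with exact
replication and arbitrarily small overload. The geometric part of the work does
not depend on the capacities. If machines are added or replaced, only the
covering and flow steps must be repeated.

The result is theoretical. For fixed $p$ and $q$, the ratio is
$(1/\epsilon)^{O(\log\log(1/\epsilon))}$ as $\epsilon\to0$, and the exponent of
the running time grows rapidly with $1/\epsilon$. We do not handle lower bounds
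that vary between machines, or a replication factor that grows with the input.
We also leave open whether the exponent can be made independent of $\epsilon$.

\begin{thebibliography}{99}\small
\bibitem{ae} Y. Azar and L. Epstein. Approximation schemes for covering and
scheduling on related machines. \emph{APPROX}, 1998.
\bibitem{bjk} A. Bhattacharya, R. Jaiswal and A. Kumar. Faster algorithms for
the constrained $k$-means problem. \emph{Theory of Computing Systems}, 2018.
\bibitem{bru} J. Byrka, B. Rybicki and S. Uniyal. An approximation algorithm for
uniform capacitated $k$-median problem with $1+\epsilon$ capacity violation.
\emph{IPCO}, 2016. arXiv:1511.07494.
\bibitem{ckk} D. Chakrabarty, R. Krishnaswamy and A. Kumar. The heterogeneous
capacitated $k$-center problem. \emph{IPCO}, 2017. arXiv:1611.07414.
\bibitem{cgts} M. Charikar, S. Guha, \'E. Tardos and D. Shmoys. A constant-factor
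approximation algorithm for the $k$-median problem. \emph{STOC}, 1999.
\bibitem{ck} C. Chekuri and S. Khanna. A polynomial time approximation scheme
for the multiple knapsack problem. \emph{SIAM J. Computing}, 2005.
\bibitem{dai} H. Dai and S. Li. Simpler algorithms for capacitated $k$-median
with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348, 2026.
\bibitem{dl} G. Demirci and S. Li. Constant approximation for capacitated
$k$-median with $(1+\epsilon)$-capacity violation. \emph{ICALP}, 2016.
arXiv:1603.02324.
\bibitem{dick} T. Dick, M. Li, V. K. Pillutla, C. White, M. F. Balcan and
A. Smola. Data driven resource allocation for distributed learning.
\emph{AISTATS}, 2017. arXiv:1512.04848.
\bibitem{dx} H. Ding and J. Xu. A unified framework for clustering constrained
data without locality property. \emph{SODA}, 2015.
\bibitem{gj} M. Garey and D. Johnson. \emph{Computers and Intractability}.
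Freeman, 1979.
\bibitem{ggd} N. Gupta, S. Grover and R. Dabas. Constant factor approximations
for lower and upper bounded clusterings. arXiv:2203.14058, 2022.
\bibitem{hs} D. Hochbaum and D. Shmoys. A polynomial approximation scheme for
scheduling on uniform processors: using the dual approximation approach.
\emph{SIAM J. Computing}, 1988.
\bibitem{mp} R. Mettu and C. G. Plaxton. The online median problem.
\emph{SIAM J. Computing}, 2003.
\bibitem{schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra
and Efficiency}. Springer, 2003.
\end{thebibliography}

\appendix
\section{Details from Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
A round has three phases.

\textbf{Phase 1: Seeds.}
For each capital $C$, form a candidate set consisting of all capitals that come
within $2\Delta$ of $C$. Its weight is the sum of their values of $w$. Let
$\mu(C)$ be the maximum of this weight and of $w(B)$ over the provinces $B$ that
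come within $2\Delta$ of $C$. For (i) and (ii), it suffices to put $C$ in an
empire of size at least $\mu(C)$.

Scan the candidates by nonincreasing weight, and select each one that is disjoint
from those already selected. Merge the capitals of each selected candidate into
one block, which inherits their children. This preserves (E2), and the new block
has diameter at most $7\Delta$. These blocks and all provinces are the
\emph{seeds}. Let $w_0$ denote the values of $w$ at this moment.

For each old capital $C$ there is a seed $B$ with $w_0(B)\ge\mu(C)$ and
$\operatorname{diam}(B\cup C)\le14\Delta$. It is either a nearby province, or a
selected candidate of at least equal weight that meets the candidate of $C$. Now
let $G$ be a root block, and let $C\subseteq G$ be an old capital with the largest
$\mu(C)$. If $w_0(G)<\mu(C)$, then $G$ \emph{applies} to the seed $B$ of $C$. In
that case $w_0(G)<w_0(B)$ and $\operatorname{diam}(G\cup B)\le21\Delta$.

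\textbf{Phase 2: Applications.}
Process the seeds $B$ by nondecreasing $w_0$. If the current trees of the
applicants to $B$ hold fewer than $w_0(B)$ points in total, make the applicants
children of $B$. Otherwise merge the applicants with one another into a new root
block, which takes no further part in this phase. Either way, each applicant ends
in an empire of size at least $w_0(B)$. This proves (i) and (ii).

When $B$ is processed, every block in the tree of an applicant $G$ has
$w_0\le w_0(G)<w_0(B)$, by induction. So $B$ is not in that tree, and all seeds in
the tree have been processed. Thus no cycle forms, and the trees attached to $B$
do not grow later. For a block $B$ present after Phase 1, summing over its
subtree at that time gives
\[
w(B)\le w_0(B)+\sum_{B'}w_0(B')\le(2+\delta)w_0(B)\le3|B| .
\]
Merging roots preserves this bound. Every block now has diameter at most
$42\Delta$, and its union with its parent has diameter at most $63\Delta$.

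\textbf{Phase 3: Contraction.}
Merge each block whose depth is a multiple of $D$ with the next $D-1$ generations
of its descendants. Before this phase, the children of any block $B$ have total
weight at most $\frac23w(B)$. So at most $3(2/3)^D|B|\le\delta|B|$ points lie $D$
or more generations below $B$, which restores (E2). A new block and its parent
span at most $2D$ old generations. Their union has diameter at most
$4D\cdot63\Delta=\Lambda\Delta$, which gives (E1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Round $L_i$ to the integer value
$v_i=\lceil(1+\theta)^{\lfloor\log_{1+\theta}L_i\rfloor}\rceil$, so that
$L_i/(1+\theta)\le v_i\le L_i$. A cover with loss $\gamma$ has loss at most
$\gamma+\theta$ under these values.

Sweep $s$ from $1$ to $n$, and at time $s$ handle the bins of size $s$ one by one.
At that time a machine is \emph{future} if $v_i>s$, \emph{current} if
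$\theta s/4<v_i\le s$, and \emph{sand} otherwise. Only $O(1)$ distinct values are
current. A state records the number of unused machines of each current value, the
unused volume of sand, and a number of \emph{debts}, at most $k$, which stand for
future machines already promised. There are polynomially many states. The
transitions are as follows.
\begin{itemize}[noitemsep]
\item When machines become current, any number of them may each cancel one debt,
and are thereby used.
\item When unused machines become sand, their values are added to its volume.
\item A bin of size $s$ takes some unused current machines and an integer amount
of sand, and incurs some new debts, each worth $s$. The total must be at least
$(1-\gamma-\theta)ps$.
\end{itemize}
We search for a sequence of transitions that ends with no debt. A cover with loss
$\gamma$ gives such a sequence.

Conversely, take any such sequence. Each debt is canceled by a machine whose
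value exceeds the size of the bin that incurred it, and we give that machine to
that bin. Lay out the machines that were added to the sand as consecutive
intervals of length $v_i$, in the order in which they were added. The bins take
consecutive segments of this line. Give each bin the machines that lie entirely
in its segment. A bin of size $s$ loses at most $2\cdot\theta s/4$, so the loss of
the cover is at most $\gamma+2\theta$.

For Section~\ref{sec:lower}, a light bin has $s\le2\ell/\theta$, and every machine
has $v_i>\ell/2\ge\theta s/4$. So there is no sand when this bin is handled. Its
transition determines $|N_A|$, and we allow only the transitions that satisfy the
last bound in \eqref{eq:count}.
\end{proof}

\end{document}
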